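# Near-Linear Time Approximation of Region Scores: Convex Sets in the Plane and Balls in Any Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Copy number aberrations are often located by maximizing the sum of a signal over an interval, divided by the square root of its length. This problem has a linear time approximation scheme. We prove corresponding results for spatial data. A real array with $N$ entries is regarded as a function $f$ that is constant on unit cells, and a region $K$ receives the score $\varphi(K)=\int_K f/\sqrt{|K|}$. We give randomized algorithms that use $N(\epsilon^{-1}\log N)^{O(1)}$ operations on real numbers and find, with high probability, a region whose absolute score is at least $1-\epsilon$ times the optimum. The first algorithm searches all convex sets in the plane. The second searches all balls in any fixed dimension. The guarantees hold for every input, with no noise model and no restriction on the size or width of the region. The search adapts to the data, and we prove that this is necessary: in dimension $d\ge3$, a fixed list of balls that guarantees a constant ratio has $\Omega(N^{1+1/d})$ members. We also obtain near-linear schemes, for fixed $\epsilon$, that choose a planar convex region together with a genomic interval or with a subset of samples.

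**Key words:** scan statistic, spatial copy number data, convex sets, approximation, sparse Fourier transform.

## 1. INTRODUCTION

Different parts of a tumor may carry different gains and losses of DNA. Spatial assays measure or infer copy number at many positions of a tissue section (Zhao *et al.*, 2022; Erickson *et al.*, 2022). The data for one genomic locus then form an image, and a clone appears as a patch of consistently high or low values. Similar patches are sought in disease surveillance, where circular windows are standard (Kulldorff, 1997), and in three-dimensional imaging.

For data along a chromosome, Lipson *et al.* (2006) scored an interval $I$ by $\sum_{i\in I}w_i/\sqrt{|I|}$. They showed that a fixed *geometric family* of linearly many intervals always contains a nearly optimal one. Their argument uses no assumption on the data. When an optimal interval is trimmed to a member of the family, the discarded pieces are themselves intervals, so their scores cannot exceed the optimum. Since they are short, they contribute little. Bernholt *et al.* (2009) later solved the one-dimensional problem exactly in linear time.

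An interval is both a convex set and a ball, so the problem has two natural extensions to higher dimensions. The known methods fall into three groups.

- Exhaustive methods apply to all inputs but are slow. Dynamic programs for an optimal convex polygon take at least cubic time in the number of candidate vertices (Eppstein *et al.*, 1992; Bautista-Santiago *et al.*, 2011). For balls, one convolution per integer radius already takes more than $N^{1+1/d}$ steps on a $d$-dimensional array of $N$ entries.
- Multiscale methods examine a small net of regions (Arias-Castro *et al.*, 2005; Walther, 2010; Sharpnack and Arias-Castro, 2016; for convex sets see Huo and Ni, 2009). Their guarantees concern detection power under a noise model, rather than the optimum on a given input.
- Linearization and sampling give additive approximations (Agarwal *et al.*, 2006; Berman *et al.*, 2016; Matheny and Phillips, 2018). The fast sampling algorithms allow an error that is a fraction of the total mass. A region $K$, however, becomes significant when its sum is only moderately larger than $\sqrt{|K|}$.

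To our knowledge, no near-linear algorithm with a worst-case ratio close to one was known for convex sets, or even for discs. We give such algorithms here. Section 2 defines the scores and shows that no near-linear geometric family exists for balls in dimension three or more. Section 3 states two computational tools. Section 4 treats planar convex sets and class discovery, and Section 5 treats balls in every fixed dimension.

Both schemes start from the idea of Lipson *et al.* that errors should be bounded by the unknown optimum. This expresses each relevant score, up to a small error, through a few entries of a table. The table may be far larger than the input. We show that its sum of squares is small, so only near-linearly many entries matter, and that its Fourier transform can be evaluated directly from the data. A sparse Fourier algorithm therefore finds these entries without computing the others.

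The results have three limitations. We approximate the largest *absolute* score, so a weak gain is not approximated multiplicatively in the presence of a much stronger loss. Cells on the boundary of a region count in proportion to their overlap with it; whole-cell counting is treated only for discs. Finally, the exponents of $1/\epsilon$ are large, and the algorithms have not been implemented.

## 2. REGION SCORES FOR SPATIAL DATA

### 2.1. Aberrant regions in a single array

Let $W=(w_p)$ be a real array indexed by $p\in\{0,\dots,n-1\}^d$, where $n\ge2$ and $d$ is fixed, and let $N=n^d$. Let $f$ equal $w_p$ on the cell $p+[0,1)^d$ and zero outside the array. For a set $K$ of volume $|K|>0$, define

$$f(K)=\int_K f,\qquad \varphi(K)=\frac{f(K)}{\sqrt{|K|}}.$$

If the entries are independent standard normal variables, then $\varphi(K)$ is centered normal with variance at most one. The variance is exactly one when $K$ is a union of cells of the array. For $d=1$, the absolute score of an interval is quasiconvex in each endpoint within a cell. Fractional endpoints therefore gain nothing, and we recover the two-sided problem of Lipson *et al.*

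Let $M$ be the supremum of $|\varphi(K)|$ over the class being searched, either compact convex sets or balls. Every member of the class satisfies

$$|f(K)|\le M\sqrt{|K|}.\tag{1}$$

Let $\mu=\max_p|w_p|$, which we assume is positive. Then

$$|\varphi(K)|\le\mu\sqrt{|K|},\qquad |\varphi(K)|\le \frac{N\mu}{\sqrt{|K|}},\qquad \|f\|_2^2\le N\mu^2.\tag{2}$$

Considering a single cell, or its inscribed ball, gives $\mu\le M$ for convex sets and $\mu=O(M)$ for balls.

### 2.2. Aberrant regions in multiple arrays

Suppose that $m$ planar arrays are given, with functions $f_1,\dots,f_m$. For a nonempty set $C\subseteq\{1,\dots,m\}$, let

$$f_C=\frac{1}{\sqrt{|C|}}\sum_{s\in C}f_s,\qquad \varphi(K,C)=\frac{f_C(K)}{\sqrt{|K|}}.$$

If the arrays correspond to consecutive genomic loci, we require $C$ to be an interval. This is the class discovery problem of Lipson *et al.*, with the carriers restricted to a convex patch of tissue. If the arrays are unordered samples or markers, we allow any subset $C$.

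### 2.3. A lower bound for fixed families

The next theorem, proved in Appendix A, shows that scoring a list of balls chosen in advance cannot give near-linear time in general.

**Theorem 1.** *Fix $d\ge3$ and $\alpha\ge1$. Let $\mathcal F$ be a family of balls such that, for every array of side $n$, some member has absolute score at least $M/\alpha$. Then $|\mathcal F|=\Omega(N^{1+1/d})$.*

## 3. FINDING THE LARGE ENTRIES OF A TABLE

We count operations on real numbers, including rounding, elementary functions and drawing a uniform random number. Throughout, $0<\epsilon<1$. The notation $\tilde O$ hides factors polynomial in $1/\epsilon$ and in the logarithm of the input size. Constants and exponents may depend on $d$. We write $\mathbf e(x)=\exp(2\pi ix)$ and $\hat f(\xi)=\int f(x)\mathbf e(-\xi\cdot x)\,dx$.

The first tool is a standard nonuniform Fourier transform (Anderson and Dahleh, 1996).

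**Lemma 1.** *For any integer $q\ge1$, after $O(q^dN\log N)$ preprocessing steps, any value $\hat f(\xi)$ can be computed within $N\mu/q!$ in $O(q^d)$ steps.*

**Proof.** The transform is $P(\xi)=\sum_pw_p\mathbf e(-p\cdot\xi)$ times the transform of the unit cell, which is explicit and has modulus at most one. Use fast Fourier transforms to tabulate all derivatives of $P$ of order less than $q$ on a periodic grid with spacing between $1/(16dn)$ and $1/(8dn)$. Use the Taylor expansion at the nearest grid point. The phase of each term changes by less than one radian, so its remainder is at most $\mu/q!$. ■

Inverse polynomial accuracy therefore costs only polylogarithmic time per value.

The second tool is a form of the sparse Fourier transform. The method is that of Gilbert *et al.* (2002, 2005) and Hassanieh *et al.* (2012). We need an entrywise guarantee for an infinite table, so we include a proof in Appendix B.

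**Lemma 2.** *Fix $b\ge1$. Let $c$ be a bounded measurable function on $\mathbb T^b=\mathbb R^b/\mathbb Z^b$ whose coefficients*

$$D(z)=\int_{\mathbb T^b}c(\omega)\,\mathbf e(\omega\cdot z)\,d\omega,\qquad z\in\mathbb Z^b,$$

*are real. Suppose we are given $\tau>0$ and $k\ge1$ with $\|c\|_2^2\le k\tau^2$, a power of two $L\ge2$, a number $0<\delta\le1/2$, and a routine that evaluates $c$ within $\tau/16$. Using $k\log^{O(1)}(kL/\delta)$ steps and calls, we can list the nonzero entries of a table $\tilde D$ such that, with probability at least $1-\delta$,*

$$|\tilde D(z)-D(z)|\le\tau\quad\text{for all integer points }z\in[-L,L)^b.$$

## 4. APPROXIMATION SCHEME FOR CONVEX REGIONS

In this section $d=2$, and $M$ refers to compact convex sets. Set

$$t=\lceil20/\epsilon\rceil,\qquad Z=2t^{10},\qquad \Gamma=Z^4.$$

### 4.1. A single array

**A geometric family of polygons.** A *scale* is a pair $(u,v)$ of powers of two in $[1/(4nZ),\,n]$. Its *slabs* are the strips $[ju,(j+1)u]\times\mathbb R$, for integers $j\ge0$ with $ju<n$. A *grid polygon* at this scale is a convex polygon in $[0,n]^2$ with the following properties:

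- It is a union of at most $Z$ trapezoids, each spanning one of a sequence of consecutive slabs.
- The trapezoids have their vertices in $u\mathbb Z\times v\mathbb Z$.
- Their vertical sides have lengths between $v$ and $Zv$.

Trimming an interval leaves two pieces. Trimming a convex set leaves many, and we must control the sum of the square roots of their areas.

**Lemma 3.** *Let $K\subseteq[0,n]^2$ be compact and convex, with $|K|\ge1/4$. Some grid polygon $Q\subseteq K$ satisfies $|\varphi(Q)|\ge|\varphi(K)|-16M/t$.*

**Proof.** Let $\ell$ be the length of the horizontal projection of $K$. Let $G$ and $g$ be its upper and lower boundary functions, and let $h=\max(G-g)$. Since $G-g$ is concave,

$$\ell h/2\le|K|\le\ell h.$$

In particular, $\ell,h\in[1/(4n),n]$. There is therefore a scale with

$$t^4u\le\ell<2t^4u,\qquad t^{10}v\le h<2t^{10}v.$$

Let $x_0<\dots<x_q$ be the multiples of $u$ in the projection at distance at least $\ell/t^2$ from both its ends. Then $q\ge1$ and $q+1\le\ell/u<2t^4$. Put $\lambda=\sqrt{2\ell h}/t$. We remove three kinds of convex pieces.

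*Ends.* Remove the parts to the left of $x_0$ and to the right of $x_q$. Each has area at most $2\ell h/t^2=\lambda^2$.

*Caps.* In each remaining slab, replace $G$ by its chord. The removed cap has area at most $u^2\Delta_j$, where $\Delta_j$ is the decrease in the slope of $G$ across the slab. Subtract from $G$ the line joining a leftmost point of $K$ to a rightmost point. The result is concave with values in $[0,h]$, so its slopes on $[x_0,x_q]$ have absolute value at most $ht^2/\ell$. Hence $\sum_j\Delta_j\le2ht^2/\ell$. By the Cauchy–Schwarz inequality, the square roots of the cap areas sum to at most

$$u\sqrt{2qht^2/\ell}\le\sqrt{2uht^2}\le\lambda.$$

Do the same for $g$.

*Rounding.* Round $G(x_0)$ and each increment $G(x_j)-G(x_{j-1})$ down to a multiple of $v$. The increments remain nonincreasing, so the new upper boundary is concave. It moves down by at most $(q+1)v\le2t^4v$. Round the lower boundary up in the same way.

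Before rounding, concavity gives $(G-g)(x_j)\ge h/t^2\ge t^8v$. The new thickness is thus between $v$ and $Zv$, and the result is a grid polygon $Q\subseteq K$. Rounding removes $2q$ possibly degenerate trapezoids, each of area at most $2t^4uv$. Since $uv\le\ell h/t^{14}$, the square roots of their areas sum to at most $4\lambda$.

Applying (1) to every removed piece gives

$$|f(K)-f(Q)|\le8\lambda M\le16M\sqrt{|K|}/t.$$

The claim follows because $|Q|\le|K|$. ■

The family includes polygons much thinner than a cell, and it is too large to list. We work instead with a table indexed by their edges, in the spirit of the beamlets of Donoho and Huo (2002).

**The edge table.** Fix a scale and a slab with left border $x_0$. Normalize the slab by setting

$$F(x,y)=\sqrt{uv}\,f(x_0+ux,\,vy),\qquad 0\le x\le1.$$

This change preserves scores and the $L^2$ norm on the slab. In particular, (1) holds for $F$. An *edge* is a pair $z=(z_1,z_2)\in\mathbb Z^2$, representing the segment $y=(1-x)z_1+xz_2$.

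Let $\hat F(x,\eta)$ be the Fourier transform of $F$ in $y$ alone. Define

$$\psi(\eta)=\Big(1-\frac{|\eta|}{\Gamma}\Big)_+\Big(1-\frac{\sin\pi\Gamma\eta}{\pi\Gamma\eta}\Big),$$

$$D(z)=\int_0^1\!\!\int_{\mathbb R}\frac{\psi(\eta)}{2\pi i\eta}\,\hat F(x,\eta)\,\mathbf e\big(\eta((1-x)z_1+xz_2)\big)\,d\eta\,dx.\tag{3}$$

The entries $D(z)$ are real, since $F$ is real and $\psi$ is real and even.

**Lemma 4.** *Let $T$ be the trapezoid between a lower edge $z^-$ and an upper edge $z^+$, with vertical sides of length at most $Z$. Then*

$$\big|F(T)-\big(D(z^+)-D(z^-)\big)\big|\le2M/Z.$$

**Proof.** Let $\kappa(s)=\Gamma\big(\sin(\pi\Gamma s)/(\pi\Gamma s)\big)^2$ be the Fejér density, and let $\beta$ be the uniform density on $[-\Gamma/2,\Gamma/2]$. Then $\psi=\hat\kappa(1-\hat\beta)$. Fourier inversion gives

$$D(z^+)-D(z^-)=(F*\kappa)(T)-(F*\kappa*\beta)(T),$$

where the convolutions are in $y$.

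A vertical shift of $T$ by $s$ changes its indicator by the difference of the indicators of two parallelograms, each of area $|s|$. By (1),

$$|(F*\kappa)(T)-F(T)|\le2M\int\kappa(s)\sqrt{|s|}\,ds\le\frac{2M}{\sqrt\Gamma}.$$

The last step follows by integrating the bound $\kappa(s)\le\min\{\Gamma,1/(\pi^2\Gamma s^2)\}$.

For the second term, let $g$ and $G$ be the affine functions bounding $T$. We have $(F*\beta)(T)=\int FH$, where for $0\le x\le1$,

$$H(x,y)=\frac1\Gamma\Big(\min\{G(x),y+\Gamma/2\}-\max\{g(x),y-\Gamma/2\}\Big)_+.$$

This is the positive part of a concave function, so its positive superlevel sets are convex. They have area at most $Z+\Gamma\le2\Gamma$, and $H\le Z/\Gamma$. Integrating (1) over the levels gives

$$|(F*\beta)(T)|\le MZ\sqrt{2/\Gamma}.$$

The bound holds for every vertical shift of $T$, and hence after convolution with $\kappa$. The total error is at most $2M/Z^2+\sqrt2M/Z\le2M/Z$. ■

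The next lemma makes the table searchable. Its change of variables is the linogram parametrization used in tomography (Edholm and Herman, 1987).

**Lemma 5.** *The numbers $D(z)$ are the coefficients of a bounded function $c$ on $\mathbb T^2$ with*

$$\|c\|_2^2\le9\Gamma^5\|F\|_2^2.$$

*After $\tilde O(N)$ preprocessing steps, shared by all slabs and scales, $c$ can be evaluated within $\mu(\epsilon/N)^a$ in $\tilde O(1)$ steps, for any fixed $a$.*

**Proof.** In (3), substitute $\omega=(\eta(1-x),\eta x)$. The map is injective for $\eta\ne0$, and its Jacobian has modulus $|\eta|$. Thus

$$D(z)=\int_{\mathbb R^2}A(\omega)\mathbf e(\omega\cdot z)\,d\omega,\qquad A(\omega)=\frac{\psi(\eta)\hat F(x,\eta)}{2\pi i\eta|\eta|}.$$

Here $\eta=\omega_1+\omega_2$ and $x=\omega_2/\eta$, and we set $A=0$ unless $\eta\neq0$ and $0\le x\le1$. The support of $A$ lies in $[-\Gamma,\Gamma]^2$.

With $y=\pi\Gamma|\eta|$, we have $|\psi(\eta)|\le\min\{2,y^2/6\}$. It follows that $A$ is bounded and that $|\psi(\eta)|^2\le y^3$. By Plancherel's identity,

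$$\|A\|_2^2=\int_0^1\!\!\int\frac{|\psi(\eta)|^2}{4\pi^2|\eta|^3}\,|\hat F(x,\eta)|^2\,d\eta\,dx\le\Gamma^3\|F\|_2^2.$$

Set $c(\omega)=\sum_{j\in\mathbb Z^2}A(\omega+j)$. At most $9\Gamma^2$ terms are nonzero, so the Cauchy–Schwarz inequality gives the norm bound.

Finally, $\hat F(x,\eta)$ is $\sqrt{u/v}$ times the transform of one column of the array at frequency $\eta/v$, or zero if $x_0+ux$ is outside the array. Preprocess each column by the one-dimensional case of Lemma 1. All other factors are explicit and polynomially bounded in $N/\epsilon$, so $q=O(\log(N/\epsilon))$ suffices. ■

The norm bound does not deteriorate as $v$ decreases, although the number of relevant edges grows. This is why thin regions cause no extra cost.

**The approximation algorithm.** Given an approximate table $\tilde D$ for each slab, estimate the score of a grid polygon by

$$\tilde\varphi(Q)=\sqrt{\frac{uv}{|Q|}}\ \sum_{T}\big(\tilde D(z_T^+)-\tilde D(z_T^-)\big),$$

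where $T$ runs over its trapezoids.

> **Algorithm 1. Convex regions**
>
> *Input:* A planar array $W$ and $\epsilon$. *Output:* A convex polygon.
>
> 1. For each scale and slab, apply Lemma 2 to the table (3), with $\tau=\mu/Z$, $k=1+9\Gamma^5\|F\|_2^2/\tau^2$, and $L$ the least power of two greater than $n/v$.
> 2. For each edge with a nonzero entry, maximize $|\tilde\varphi(Q)|$ over the grid polygons that use this edge.
> 3. Return a polygon with the largest value found.

**Theorem 2.** *For every planar array, Algorithm 1 takes $\tilde O(N)$ steps. With probability at least $1-1/N$, it returns a convex polygon $Q$ with*

$$|\varphi(Q)|\ge(1-\epsilon)\sup_{K\ \mathrm{convex}}|\varphi(K)|.$$

**Proof.** There are polynomially many calls to Lemma 2 in terms of $N/\epsilon$. Choose $\delta$ so that all succeed with probability at least $1-1/N$, and assume that they do.

By Lemma 4 and $\mu\le M$, the error for each trapezoid is at most $4M/Z$. A grid polygon with $q\le Z$ trapezoids has area at least $quv$. Hence every grid polygon satisfies

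$$|\tilde\varphi(Q)-\varphi(Q)|\le4M\sqrt q/Z\le M/t.\tag{4}$$

Choose a convex $K$ with $|\varphi(K)|\ge(1-1/t)M$. Intersecting $K$ with $[0,n]^2$ cannot decrease its absolute score, so assume it lies in this square. By (2), $|K|\ge1/4$. Lemma 3 and (4) give a grid polygon with $|\tilde\varphi|\ge(1-18/t)M>0$. This polygon has an edge with a nonzero entry, so Step 2 considers it. Another use of (4) shows that the output has absolute score at least $(1-19/t)M\ge(1-\epsilon)M$.

*Complexity.* There are $O(\log^2(nZ))$ scales, each with $O(NZ)$ slabs. The norms $\|F\|_2^2$ are obtained from prefix sums of the squared column norms. At one scale they add up to $\|f\|_2^2\le N\mu^2$. The values of $k$ therefore add up to $\tilde O(N)$. This bounds both the time for Step 1 and the number of nonzero entries, which we store in a balanced search tree.

For Step 2, measure lengths in grid units. Let $U_1\ge\dots\ge U_q$ and $L_1\le\dots\le L_q$ be the upper and lower slopes of a grid polygon. The thickness bound gives $|U_j-L_j|\le Z$, so

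$$(U_1-U_q)+(L_q-L_1)\le2Z.$$

Any two of these slopes thus differ by at most $3Z$. Once an edge is fixed, every vertex lies within $Z$ slabs of it, and within vertical distance $4Z^2$ of its line. This leaves $O(Z^3)$ possible vertices.

Build polygons on these vertices from left to right by dynamic programming. A state records the last trapezoid, the number of trapezoids, the accumulated area, and whether the fixed edge has been used. The area is a multiple of $1/2$ and is at most $Z^2$. For each state, keep the largest and the smallest sum of table differences. Convexity is checked by comparing consecutive trapezoids. This takes $Z^{O(1)}$ steps and lookups per nonzero entry. ■

### 4.2. Class discovery

**Theorem 3.** *Given $m$ planar arrays of $N$ entries each, we can find, with probability at least $1-1/N$, a convex polygon $Q$ and a set $C$ such that $|\varphi(Q,C)|$ is at least $1-\epsilon$ times the optimum. The number of steps is*

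1. *$\tilde O(mN)$ if $C$ ranges over intervals;*
2. *$2^{(2/\epsilon)^{O(1)}}mN\log^{O(1)}(mN)$ if $C$ ranges over all nonempty subsets.*

**Proof.** Let $M$ now denote the joint optimum.

*Intervals.* For each $j\ge0$, take the intervals of length at most $2^{j+1}t^2$ that are unions of aligned blocks of length $2^j$. There are $O(mt^2)$ of them. Every interval $C$ contains one such interval $J$ with at most $|C|/t^2$ indices missing at each end. To see this, use $j=0$ if $|C|<t^2$, and otherwise choose $j$ with $2^j\le|C|/t^2<2^{j+1}$.

As in Lipson *et al.*, bounding the two missing pieces by the optimum gives $|\varphi(K,J)|\ge|\varphi(K,C)|-2M/t$ for every convex $K$. Form each $f_J$ by prefix sums and apply Theorem 2 with accuracy $\epsilon/2$. Score each resulting polygon exactly, by intersecting it with every cell, and return the best pair.

*Subsets.* Let $\mu=\max_C\|f_C\|_\infty\le M$, which is computed by sorting the $m$ values at each cell. At any cell, the $j$-th largest positive value is at most $\mu/\sqrt j$, and the negative values obey the same bound in magnitude. Hence

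$$\sum_s\|f_s\|_2^2\le2N\mu^2(1+\ln m).$$

Run Step 1 on every array with $\tau=\mu/(Z\sqrt m)$, evaluating transforms to the corresponding accuracy. The values of $k$ add up to $\tilde O(mN)$. Define $\tilde\varphi(Q,C)=\sum_{s\in C}\tilde\varphi_s(Q)/\sqrt{|C|}$.

The table (3) is linear in $f$, so the induced table for $f_C$ has error at most $\sqrt{|C|}\,\tau\le\mu/Z$. Each $f_C$ satisfies (1) with the joint optimum $M$. Lemmas 3 and 4, and therefore (4), hold for all $C$ simultaneously.

It remains to maximize $|\tilde\varphi(Q,C)|$. Each nonzero entry belongs to at most $2^{O(Z^3)}$ grid polygons. Enumerate them, and collect for each polygon the arrays in which its estimate is nonzero. Arrays with a zero estimate never improve a class. As in the class discovery algorithm of Lipson *et al.*, the best class is a prefix or a suffix of the sorted estimates. ■

## 5. APPROXIMATION SCHEME FOR BALLS

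### 5.1. Balls in any fixed dimension

Now $M$ refers to balls $B(x,r)\subseteq\mathbb R^d$, with arbitrary real centers and radii. The difference of two balls is not a small union of balls, so we cannot trim as in Lemma 3. Instead we smooth the score as a function of $(x,r)$. Inequality (1) then bounds how quickly each smoothed component can vary.

By (2), a ball with $|\varphi|\ge M/2$ has radius between a positive constant and $O(n^2)$. It meets the array, so its center is within $O(n^2)$ of the origin. It suffices to treat $r\in[R/2,R]$ for $O(\log n)$ powers of two $R$, each with $\Omega(1)\le R\le O(n^2)$. For each of them, define

$$V(x,r)=R^{-d/2}e^{-r/R}f(B(x,r))\quad\text{for }r>0,$$

and $V=0$ for $r\le0$. Inequality (1) gives the first bound below. Bounding the volume swept by a moving sphere gives the second:

$$\|V\|_\infty=O(M),\qquad \operatorname{Lip}(V)=O(\mu R^{d/2-1})=O(\mu N).\tag{5}$$

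The exponential weight makes the Fourier transform explicit. Let $v_d$ be the volume of the unit ball. For real $s>|y|$,

$$\int_{|x|\le r}e^{-sr-y\cdot x}\,dx\,dr=d!\,v_d\,(s^2-|y|^2)^{-(d+1)/2}.$$

This classical identity is immediate for $y=0$, and a Lorentz transformation gives the general case. Analytic continuation, with $s=1/R+2\pi i\rho$, yields

$$\hat V(\xi,\rho)=\frac{d!\,v_d\,R^{-d/2}\,\hat f(\xi)}{(s+2\pi i|\xi|)^{(d+1)/2}\,(s-2\pi i|\xi|)^{(d+1)/2}},\tag{6}$$

where both powers are principal.

**Separating the scales.** Fix an explicit, smooth, even function $\hat\kappa:\mathbb R^{d+1}\to[0,1]$ that equals one on $[-1,1]^{d+1}$ and vanishes outside $[-2,2]^{d+1}$. Put $\kappa_h(z)=h^{-d-1}\kappa(z/h)$.

Let $\gamma\le1/8$ be the largest power of two for which $\gamma\log(N/\gamma)$ is at most a sufficiently small constant times $\epsilon$. Let $h_0$ be the largest power of two not exceeding $\gamma/N$. For powers of two $h\in[h_0,R]$, define

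$$U_R=V*\kappa_R,\qquad U_h=V*(\kappa_h-\kappa_{2h})\quad(h<R).$$

There are $O(\log(N/\gamma))$ components, and their sum is $V*\kappa_{h_0}$. Since $\kappa$ is a Schwartz function of integral one, (5) implies

$$\Big\|V-\sum_hU_h\Big\|_\infty=O(\gamma M),\qquad \|\nabla U_h\|_\infty=O(M/h).\tag{7}$$

It is therefore enough to know $U_h$ on a grid of spacing $\gamma h$.

**Lemma 6.** *The table $D_h(z)=U_h(\gamma hz)$, $z\in\mathbb Z^{d+1}$, consists of the coefficients of a bounded function $c_h$ on $\mathbb T^{d+1}$ with*

$$\|c_h\|_2^2=O(\gamma^{-d-1}N\mu^2).$$

*After $\tilde O(N)$ preprocessing steps, $c_h$ can be evaluated within $\gamma\mu/16$ in $\tilde O(1)$ steps.*

**Proof.** Consider the two numbers $s\pm2\pi i|\xi|$ in (6). The larger modulus is at least

$$\max\{1/R,\ 2\pi(|\rho|+|\xi|)\}.$$

This is at least $1/h$ on the support of $\hat U_h$. For $h=R$ that is immediate, and for $h<R$ the support satisfies $\|(\xi,\rho)\|_\infty\ge1/(2h)$.

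The smaller modulus is $\big|1/R+2\pi i(|\rho|-|\xi|)\big|$. Uniformly in $\xi$,

$$\int_{\mathbb R}\big|1/R+2\pi i(|\rho|-|\xi|)\big|^{-d-1}\,d\rho=O(R^d).$$

Plancherel's identity now gives

$$\|U_h\|_2^2=O\big(R^{-d}h^{d+1}R^d\|f\|_2^2\big)=O(h^{d+1}N\mu^2).$$

Set $c_h(\omega)=(\gamma h)^{-d-1}\hat U_h(\omega/(\gamma h))$. Its support lies in $[-1/4,1/4]^{d+1}$, so it defines a function on the torus. Its coefficients are $D_h(z)$, and $\|c_h\|_2^2=(\gamma h)^{-d-1}\|U_h\|_2^2$.

To evaluate $c_h$, use (6) and Lemma 1. All factors other than $\hat f$ are explicit and polynomially bounded in $N/\epsilon$. ■

As in Lemma 5, the bound is the same at every scale, including scales much finer than a cell.

> **Algorithm 2. Balls**
>
> *Input:* An array $W$ and $\epsilon$. *Output:* A ball.
>
> For each $R$:
>
> 1. For each $h$, apply Lemma 2 to $D_h$ with $\tau=\gamma\mu$ and $k=O(\gamma^{-d-3}N)$. Take $L$ polynomial in $N/\gamma$ and large enough to cover all relevant centers and radii.
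> 2. Let $\tilde U_h$ equal $\tilde D_h(z)$ on the cube $\gamma h(z+[0,1)^{d+1})$, and let $\tilde V=\sum_h\tilde U_h$.
> 3. For $r\in[R/2,R]$, estimate the score by $\tilde\varphi(x,r)=v_d^{-1/2}e^{r/R}(R/r)^{d/2}\,\tilde V(x,r)$.
>
> Return a ball with the largest absolute estimate.

**Theorem 4.** *For every fixed $d\ge1$ and every array, Algorithm 2 takes $\tilde O(N)$ steps. With probability at least $1-1/N$, all its estimates are within $\epsilon M/2$ of the true scores, and the output ball has absolute score at least $(1-\epsilon)M$.*

**Proof.** Choose $\delta$ so that all calls to Lemma 2 succeed with the stated probability. By (7), each $\tilde U_h$ is then within $O(\gamma M)$ of $U_h$ on the relevant range. Summing over $h$ gives

$$|\tilde V-V|=O\big(\gamma M\log(N/\gamma)\big).$$

The factor in Step 3 converts $V$ into $\varphi$ and is bounded by a constant. The accuracy claim follows from the choice of $\gamma$, and it implies the approximation ratio.

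*Complexity.* Step 1 takes $\tilde O(N)$ steps and produces $\tilde O(N)$ dyadic cubes with nonzero values. Insert them into a $2^{d+1}$-ary subdivision tree of depth $O(\log(N/\gamma))$. The tree has $\tilde O(N)$ leaves. The function $\tilde V$ is constant on each leaf, and one traversal computes these constants.

The factor in Step 3 is convex in $r$. On each leaf it is therefore enough to test the two extreme permitted radii. The error bound extends to the closure of the leaf because $V$ is continuous. ■

### 5.2. Discs with whole-cell counting

The circular scan is often defined on lattice points. For a planar disc $B$ containing at least one such point, let

$$\varphi^{\#}(B)=\frac{\sum_{p\in B\cap\mathbb Z^2}w_p}{\sqrt{\#(B\cap\mathbb Z^2)}},$$

where $w_p=0$ outside the array.

**Corollary 1.** *In $\tilde O(N)$ steps, with probability at least $1-1/N$, we can find a disc that attains at least $1-\epsilon$ times $M^{\#}=\max_B|\varphi^{\#}(B)|$.*

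**Proof.** Let $s$ be a sufficiently large integer of order $1/\epsilon$. Spread each $w_p$ uniformly over $p+[0,1/s)^2$, and let $f$, $\varphi$ and $M$ refer to the resulting function. After rescaling, this is an array of side $sn$. Note that $\max_p|w_p|\le M^{\#}$.

We use the classical estimate $\#(B(x,r)\cap\mathbb Z^2)=\pi r^2+O(r^{2/3})$, valid for $r\ge1$ uniformly in $x$ (see Huxley, 1996). For $r\ge s^3$, it shows that $O(r/s)$ lattice points lie within $2/s$ of the circle. Only these points contribute differently to the two numerators, and the denominators have ratio $1+O(1/s)$. Hence

$$|\varphi(B)-\varphi^{\#}(B)|=O(M^{\#}/s)\qquad(r\ge s^3).$$

For $r<s^3$, the first inequality in (2) gives $|\varphi(B)|=O(s^5M^{\#})$. Thus $M=O(s^5M^{\#})$.

An optimal disc for $\varphi^\#$ contains at most $N^2$ lattice points, so its radius is $O(N)$. Run Algorithm 2 with accuracy $s^{-6}$, maximizing over radii from $s^3$ up to this bound. Its estimates are within $O(M^{\#}/s)$ of $\varphi^{\#}$.

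Discs of radius less than $s^3$ with centers in a given unit cell cut out only $s^{O(1)}$ distinct point sets. These can be listed from the arrangement of the conditions $|p-x|=r$ for the $O(s^6)$ nearby points $p$. Score them all, for every cell within distance $s^3$ of the array. Score the disc returned by Algorithm 2 exactly as well, and output the best. ■

We leave open whether an efficient scheme exists for all convex bodies in three dimensions. The estimate for caps in Lemma 3 is specific to the plane.

## APPENDIX A. PROOF OF THEOREM 1

Constants in this proof may depend on $d$ and $\alpha$, and $n$ is large. Consider the balls $B=B(x,r)$ with integer radius in $[n/8,n/4]$ and integer center within $n/8$, in each coordinate, of the center of the array. There are $\Theta(n^{d+1})$ of them. We construct an array for each, and show that any one ball gives an $\alpha$-approximation for only $O(1)$ of these arrays.

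Choose a maximal $8\sqrt d$-separated set $Y$ on the boundary of $B$. Then $|Y|=\Theta(n^{d-1})$. For each $y\in Y$, with outward unit normal $\nu$, put $+1$ in the cell containing $y-2\sqrt d\,\nu$ and $-1$ in the cell containing $y+2\sqrt d\,\nu$. All other entries are zero. These cells are distinct. The positive ones lie inside $B$ and the negative ones outside, so

$$M\ge\varphi(B)=\Theta(n^{d/2-1}).$$

Suppose that $B'=B(x',r')$ has $|\varphi(B')|\ge M/\alpha$. By (2), $r'\ge1$. The two cells associated with $y$ contribute zero to $f(B')$ unless $y$ is within $3\sqrt d$ of the boundary of $B'$. Let $Y'$ be the set of such points. Separation gives

$$|f(B')|\le|Y'|=O\big(\min\{r',n\}^{d-1}\big).$$

Since $d/2-1>0$, the assumed score forces $r'=\Theta(n)$ and $|Y'|=\Omega(n^{d-1})$.

Every $y\in Y'$ satisfies

$$|y-x'|^2-|y-x|^2=r'^2-r^2+O(n).$$

The left side is affine in $y$. If $\Delta=|x-x'|>0$, then $Y'$ lies between two parallel hyperplanes at distance $O(n/\Delta)$. For $d\ge3$, the part of a sphere of radius $r$ between parallel hyperplanes at distance $a$ has area $O(ar^{d-2})$. Using separation again,

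$$|Y'|=O\big((1+n/\Delta)\,n^{d-2}\big).$$

Hence $\Delta=O(1)$. Since $Y'$ is nonempty, also $|r-r'|\le\Delta+3\sqrt d=O(1)$. A fixed ball $B'$ therefore serves only $O(1)$ choices of $(x,r)$. ■

## APPENDIX B. PROOF OF LEMMA 2

Let $S$ consist of the zero vector and the vectors $2^{-j}\mathbf u_a$, where $\mathbf u_1,\dots,\mathbf u_b$ is the standard basis and $1\le j\le\log_2(2L)$. Let $P$ be the least power of two with $P\ge2^{14}k|S|$. Define

$$\mathcal K(x)=\frac1P\sum_{j=0}^{P-1}\mathbf e(jx),$$

and write $\|x\|$ for the distance from $x$ to the nearest integer. Summing the geometric series shows that $|\mathcal K(x)|\le\min\{1,1/(2P\|x\|)\}$, and that $|\mathcal K(x)|\ge1/2$ when $\|x\|\le1/(2P)$.

**One round.** Draw $\omega$ and $\sigma$ independently and uniformly from $\mathbb T^b$. For $s\in S$ and $\theta\in\{0,1/P,\dots,(P-1)/P\}$, let

$$Y_s(\theta)=\frac1P\sum_{j=0}^{P-1}c(\omega+s+j\sigma)\,\mathbf e(j\theta).$$

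With $P|S|$ calls and $|S|$ fast Fourier transforms, we obtain approximations $\tilde Y_s(\theta)$ with error at most $\tau/16$. For each $\sigma$, the identity

$$Y_s(\theta)=\sum_{z'\in\mathbb Z^b}D(z')\,\mathbf e(-(\omega+s)\cdot z')\,\mathcal K(\theta-\sigma\cdot z')\tag{8}$$

holds in $L^2(d\omega)$.

Fix $z$, and let $\theta_z$ be the value of $\theta$ nearest to $\sigma\cdot z$ modulo one. For $z'\ne z$, the number $x=\sigma\cdot(z-z')$ is uniform modulo one. If $\|x\|\ge1/P$, then $\|\theta_z-\sigma\cdot z'\|\ge\|x\|/2$. Consequently,

$$\mathbb E\,|\mathcal K(\theta_z-\sigma\cdot z')|^2\le\int_0^1\min\{1,(P\|x\|)^{-2}\}\,dx\le4/P.$$

By orthogonality in $\omega$ and Parseval's identity, the sum of the terms with $z'\ne z$ in (8), at $\theta=\theta_z$, has mean square at most $4k\tau^2/P$. Apply Markov's inequality and a union bound over $S$. With probability at least $15/16$, all these sums have modulus at most $\tau/16$. In that case,

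$$\big|\tilde Y_s(\theta_z)-D(z)\,\mathbf e(-(\omega+s)\cdot z)\,\mathcal K(\theta_z-\sigma\cdot z)\big|\le\tau/8\quad\text{for all }s\in S.\tag{9}$$

Call the round *good for $z$* if (9) holds.

**Estimation.** In a round that is good for $z$, the real part of

$$\tilde Y_0(\theta_z)\,\mathbf e(\omega\cdot z)\big/\mathcal K(\theta_z-\sigma\cdot z)$$

is within $\tau/4$ of $D(z)$. Given $z$, it is computed in constant time.

**Location.** Suppose in addition that $|D(z)|\ge\tau$. The main term in (9) then has modulus at least $\tau/2$. The argument of $\tilde Y_s(\theta_z)/\tilde Y_0(\theta_z)$ is therefore within $2\arcsin(1/4)<\pi/2$ of $-2\pi s\cdot z$, modulo $2\pi$.

Take $s=2^{-j}\mathbf u_a$. Once $z_a$ is known modulo $2^{j-1}$, its two possible residues modulo $2^j$ predict opposite phases, and the ratio identifies the correct one. By induction we obtain $z$ modulo $2L$, which determines it in $[-L,L)^b$. Applying this decoding to every $\theta$ with $\tilde Y_0(\theta)\neq0$ produces at most $P$ candidates.

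**Repetition.** Perform $J=O(\log(L/\delta))$ independent rounds. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, more than half of the rounds are good for each $z\in[-L,L)^b$.

For every candidate, let $\tilde D(z)$ be the median of its $J$ estimates, and set $\tilde D(z)=0$ elsewhere. Every candidate is then estimated within $\tau/4$. Every other point of the box has $|D(z)|<\tau$, since otherwise a good round would have located it. The total number of steps and calls is

$$O(JP|S|\log P+J^2P)=k\log^{O(1)}(kL/\delta).\qquad■$$
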